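# A Short Proof of the Robustness Certificates for Aggregated Smoothed Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifiable Aggregation of Smoothed Teachers (CAST), due to Zhao et al., combines several smoothed policies into one student policy. Its main result has three parts: a certified radius for discrete actions, a certified interval for continuous actions, and a resulting bound on cumulative reward. The main work in the original proof is to estimate how a state perturbation changes the aggregation weights. We give a self-contained proof that never compares the weights. Both action certificates follow directly from one elementary inequality for a shifted Gaussian. The reward certificate then follows from the usual Bellman step, which we leave unchanged. The shorter proof also improves the constants: the discrete radius grows by a factor between 2 and 4, and the continuous interval is narrower and valid under a weaker condition.

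## 1 Introduction

Agents trained for different objectives can be combined to serve a new objective without further training. If each agent is certified against state perturbations, one would like the combination to be certified as well. Zhao et al. [1] achieve this with CAST, which mixes smoothed teachers using state-dependent weights. A perturbation then moves both the teachers' outputs and their weights. The proof in [1] bounds the two movements separately, with a different weight analysis for each type of action space.

We reprove the whole certification result [1, Thms. 1–3] from *three observations*.

**First, the discrete weights are built from Gaussian averages of bounded functions.** Each teacher's score is a smoothed margin. The original proof establishes that the margin is Lipschitz and passes this property through the smoothing and into the weights. However, the margin is bounded, and smoothing needs nothing more. Scores and action values therefore obey the same estimate.

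**Second, in the continuous case one shift of the noise absorbs the whole perturbation.** A sample from the student's mixture is a function of a single Gaussian vector. Shifting its first coordinates makes the clean and perturbed students select the same teacher. Shifting its last coordinate covers the movement of that teacher's action.

**Third, the reward certificate uses the same elementary bound on expectations.** It is applied to the transition kernel in place of a Gaussian. This step is already short in [1], and we claim no simplification of it.

Our contributions are as follows:

- We prove all three certificates at full strength from one lemma, whose short proof is included. No result of [1] or of the smoothing literature is assumed.
- We obtain better constants in both action certificates, for the same student and the same hypotheses.

## 2 Related Work

Our argument is related to randomized smoothing, mixtures of experts, differential privacy, and Lipschitz Markov decision processes (MDPs). Randomized smoothing [2, 3] was applied to action values in [6], to quantiles in [7], and to continuous control in [8]. The action certificates of [1] build on [6, 8]. Our Lem. 1 is classical. Its Gaussian computation appears, for example, in [5], and Delattre et al. [4] point out that the customary Lipschitz constant can be halved. For mixtures of experts, Puigcerver et al. [9] bound sensitivity by an expert term plus a router term. The proof in [1], which is the only earlier proof of these certificates that we know, makes the same split.

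The two devices that let us avoid this split come from differential privacy. Bounding a quotient of exponential sums term by term is the argument of McSherry and Talwar [10] for the exponential mechanism. Shifting the noise to match two executions is randomness alignment [11]. Our continuous bound could also be deduced from the composition theorem for Gaussian differential privacy [12], which Lyu et al. [13] brought to randomized smoothing. That route needs the Neyman–Pearson lemma and adaptive composition, and the explicit shift needs neither. Finally, the Bellman step is standard; a finite-horizon version is [14, Prop. C.1].

## 3 Preliminaries

**Multi-Objective MDPs.** Consider an MDP with states $\mathcal S\subseteq\mathbb R^n$, actions $\mathcal A$, transition kernel $P$, vector reward $\mathbf r(s,a)\in\mathbb R^m$, and discount $\gamma\in[0,1)$. A deterministic policy $\pi$ has value
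$$\mathbf V^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\,\mathbf r(s_t,\pi(s_t))\ \Big|\ s_0=s\Big].$$
Teachers are defined on all of $\mathbb R^n$, all functions are measurable, and ties are broken by a fixed rule. An unmarked norm is Euclidean, and $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

**Gaussian Shifts.** Let $\delta\sim\mathcal N(0,\sigma^2I_n)$ be the smoothing noise and $\Phi$ the standard Gaussian CDF. For $t\ge0$, put
$$\tau(t):=2\Phi(t/2)-1=\frac1{\sqrt{2\pi}}\int_0^te^{-x^2/8}\,dx .$$
The integrand is positive and decreasing, so $\tau$ is increasing and subadditive, and $\tau(t)\le t/\sqrt{2\pi}$.

**Lemma 1 (Averages of a bounded function).** *Let $h$ take values in an interval of length $B$.*

*(a) For probability measures $\mu$ and $\nu$, we have $\left|\int h\,d\mu-\int h\,d\nu\right|\le B\,\mathrm{TV}(\mu,\nu)$.*

*(b) For a standard Gaussian vector $Z$ of any dimension and a fixed vector $v$, we have $|\mathbb E\,h(Z+v)-\mathbb E\,h(Z)|\le B\,\tau(\|v\|)$.*

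The proof is in Appx. A.

## 4 The CAST Student

We recall the two constructions of [1], with teachers indexed by $i\in[N]$.

### 4.1 Aggregation for Discrete Action Spaces

Let $\mathcal A$ be finite with at least two elements. Teacher $i$ has an action-value function $Q_i$ with values in $[V_{\min},V_{\max}]$, and its smoothed version is $\tilde Q_i(s,a)=\mathbb E\,Q_i(s+\delta,a)$. Write $B=V_{\max}-V_{\min}$ and, as in [1], $L_Q=\frac B\sigma\sqrt{2/\pi}$.

**Teacher weights.** The margin $m_i(s)$ is the largest entry of $\tilde Q_i(s,\cdot)$ minus the second largest. For $\beta>0$, the scores and weights are
$$u_i(s)=\mathbb E\,m_i(s+\delta),\qquad w_i(s)=\frac{e^{\beta u_i(s)}}{\sum_je^{\beta u_j(s)}} .$$

**Student action.** For $\lambda\ne0$, the student action $\pi_S(s)$ maximizes
$$Q_{\rm agg}(s,a)=\frac1\lambda\log\sum_iw_i(s)\,e^{\lambda\tilde Q_i(s,a)}$$
over $a$. Its gap is $g_{\rm agg}(s)=Q_{\rm agg}(s,\pi_S(s))-\max_{a\ne\pi_S(s)}Q_{\rm agg}(s,a)$.

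### 4.2 Aggregation for Continuous Action Spaces

Teacher $i$ proposes an action $a_i(s)\in\mathbb R^{d_a}$ with coordinates $a_{i,k}(s)$.

**Teacher weights.** A fixed selector $f:\mathbb R^n\to[N]$ defines $w_i(s)=\mathbb P[f(s+\delta)=i]$. In [1], the proposals are quantile-smoothed and $f$ minimizes a peer-review loss. We use neither fact and allow arbitrary $a_i$ and $f$.

**Student action.** For $\sigma_a>0$, coordinate $k$ has the mixture CDF
$$F_k(t\mid s)=\sum_iw_i(s)\,\Phi\Big(\frac{t-a_{i,k}(s)}{\sigma_a}\Big).$$
As a function of $t$, this is an increasing bijection from $\mathbb R$ to $(0,1)$. Denote its inverse at level $q$ by $a_{{\rm stu},k,q}(s)$. For a fixed $p\in(0,1)$, the $k$-th coordinate of $\pi_S(s)$ is $a_{{\rm stu},k,p}(s)$.

## 5 Robustness Certification

Each theorem below contains the theorem of [1] with the same number.

### 5.1 Action Certification

**Theorem 1 (Discrete action certification).** *Each function $Q_{\rm agg}(\cdot,a)$ is Lipschitz with constant*
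$$L_*:=\frac{L_Q}2+\frac{\beta L_Q}{|\lambda|},$$
*and $\pi_S(s')=\pi_S(s)$ whenever $2L_*\|s'-s\|<g_{\rm agg}(s)$. In particular, both claims hold with the larger constant $L_{\rm agg}=L_Q+4\beta L_Q/|\lambda|$ of [1].*

**Theorem 2 (Continuous action certification).** *Fix a state $s$, a radius $\epsilon\ge0$, and a coordinate $k$. Suppose that each $a_{i,k}$ maps the ball $\{s':\|s'-s\|\le\epsilon\}$ into an interval of length $d_{i,k}$. Put*
$$d=\max_id_{i,k},\qquad \rho=\sqrt{(\epsilon/\sigma)^2+(d/\sigma_a)^2}.$$
*If $\tau(\rho)\le\Delta<\min\{p,1-p\}$, then every $s'$ in the ball satisfies*
$$a_{{\rm stu},k,p-\Delta}(s)\le a_{{\rm stu},k,p}(s')\le a_{{\rm stu},k,p+\Delta}(s).$$
*In particular, this holds for the value $\Delta_k=2\tau(\epsilon/\sigma)+\max_i\tau(d_{i,k}/\sigma_a)$ of [1] whenever $\Delta_k<\min\{p,1-p\}$.*

The teacher intervals are a hypothesis in [1] as well, and it does not matter how they were obtained.

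Both theorems are applications of Lem. 1(b). For Thm. 1, we apply it in $\mathbb R^n$ to values and scores alike. For Thm. 2, we apply it in $\mathbb R^{n+1}$ to the event that a sample from the clean mixture falls below a threshold. The full proofs are in Appx. B and C.

### 5.2 Cumulative Reward Certification

For discrete actions, let $d_{\mathcal A}(a,b)=\mathbf 1[a\ne b]$. For continuous actions in a box, let $d_{\mathcal A}$ be the Euclidean distance after each coordinate is divided by the corresponding side length. The following definition and assumption are those of [1].

**Definition 1 (Certified action set).** A set $C(s,\epsilon)\subseteq\mathcal A$ is certified if it contains $\pi_S(s')$ whenever $\|s'-s\|\le\epsilon$. Its diameter in $d_{\mathcal A}$ is denoted by $\Delta_A(s,\epsilon)$.

**Assumption 1 (Environment smoothness).** *Rewards satisfy $\|\mathbf r(s,a)\|_\infty\le R_{\max}$. For any two state–action pairs, with $D=\|s-s'\|+d_{\mathcal A}(a,a')$,*
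$$\|\mathbf r(s,a)-\mathbf r(s',a')\|_\infty\le L_RD,\qquad \mathrm{TV}\big(P(\cdot\mid s,a),P(\cdot\mid s',a')\big)\le L_PD .$$

**Theorem 3 (Cumulative reward certification).** *Let Assump. 1 hold, let $C(s,\epsilon)$ be certified, and put $V^{\rm vec}_{\max}=R_{\max}/(1-\gamma)$. If $\|s'-s\|\le\epsilon$, then*
$$\|\mathbf V^{\pi_S}(s')-\mathbf V^{\pi_S}(s)\|_\infty\le\big(L_R+2\gamma V^{\rm vec}_{\max}L_P\big)\big(\epsilon+\Delta_A(s,\epsilon)\big).$$

Thms. 1 and 2 supply certified sets, so their improved constants carry over through $\Delta_A$. The proof applies Lem. 1(a) to the first transition and is in Appx. D.

## 6 Comparison with the Original Proof

**Steps removed.** Tab. 1 lists the ingredients of the proof in [1] and what becomes of each.

*Table 1: Ingredients of the two proofs. Lemma numbers in the middle column refer to [1].*

| Part | Proof in [1] | Proof here |
|---|---|---|
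| Discrete | Lipschitz bound for smoothed values (Lem. 1, cited from [6]) | Lem. 1(b) |
| | Lipschitz bounds passed from the top two values to the margin and the score (Lem. 3) | Only $0\le m_i\le B$ is needed |
| | Log-weight estimate, inserted into a log-sum-exp estimate | One quotient |
| | Gap argument | Unchanged |
| Continuous | Total variation between Gaussians (in Lem. 4) | Lem. 1(b) again |
| | Data processing and an $\ell_1$ bound on the weights (Lem. 4) | Not needed |
| | Hybrid mixture and a separate estimate for moving Gaussian centers | One shift |
| Reward | Bellman step | Unchanged |

**Constants gained.** The discrete radius grows by the factor $L_{\rm agg}/L_*\in(2,4)$. For the parameters $\beta=\lambda=1$ used in [1], the factor is $10/3$. A factor of 2 is due to the known sharp smoothing constant [4], and the rest comes from treating the margin as a bounded function.

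In the continuous case, $\tau(\rho)<\Delta_k$ for every $\epsilon>0$. For example, with $p=1/2$ and $d=0$, the original certificate requires $\epsilon/\sigma<2\Phi^{-1}(5/8)\approx0.64$. Thm. 2 requires only $\epsilon/\sigma<2\Phi^{-1}(3/4)\approx1.35$. As in [1], the certificates concern exact expectations and do not account for Monte Carlo error.

## 7 Conclusion

The state-dependent weights of CAST need no separate stability analysis. They depend on the state only through Gaussian averages, so one inequality for a shifted Gaussian controls the student directly. This gives shorter proofs and better constants for both action certificates, and the reward certificate follows as before.

## A Proof for Averages of a Bounded Function

*Proof of Lem. 1.* Subtract a constant so that $0\le h\le B$. Let $H$ be the set where $\mu$ has larger density than $\nu$, with respect to a common dominating measure. Then
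$$\int h\,d\mu-\int h\,d\nu\le B\big(\mu(H)-\nu(H)\big).$$
Replacing $h$ by $B-h$ gives the same bound with the opposite sign, which proves (a).

For (b), we may assume $v\ne0$. Take $\mu=\mathcal N(v,I)$ and $\nu=\mathcal N(0,I)$. Then $H$ is the half-space of points closer to $v$ than to $0$, so $\mu(H)-\nu(H)=\Phi(\|v\|/2)-\Phi(-\|v\|/2)=\tau(\|v\|)$. ∎

## B Proof for Discrete Action Certification

*Proof of Thm. 1.* Both $Q_i(\cdot,a)$ and $m_i$ take values in an interval of length $B$. By Lem. 1(b) with $v=(s'-s)/\sigma$, their Gaussian averages $\tilde Q_i(\cdot,a)$ and $u_i$ each change between $s$ and $s'$ by at most
$$\eta:=\frac{B\|s'-s\|}{\sigma\sqrt{2\pi}}=\frac{L_Q}2\|s'-s\| .$$
In the quotient
$$e^{\lambda Q_{\rm agg}(s,a)}=\frac{\sum_ie^{\beta u_i(s)+\lambda\tilde Q_i(s,a)}}{\sum_ie^{\beta u_i(s)}},$$
replacing $s$ by $s'$ therefore multiplies each numerator term by a factor within $e^{\pm(\beta+|\lambda|)\eta}$, and each denominator term by a factor within $e^{\pm\beta\eta}$. Taking logarithms gives
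$$|Q_{\rm agg}(s',a)-Q_{\rm agg}(s,a)|\le\frac{(2\beta+|\lambda|)\,\eta}{|\lambda|}=L_*\|s'-s\| .$$
Hence at $s'$ the action $\pi_S(s)$ leads every other action by at least $g_{\rm agg}(s)-2L_*\|s'-s\|$. When this is positive, $\pi_S(s')=\pi_S(s)$. ∎

## C Proof for Continuous Action Certification

*Proof of Thm. 2.* For a state $x$ and $(z,y)\in\mathbb R^n\times\mathbb R$, put
$$A_x(z,y)=a_{f(x+\sigma z),\,k}(x)+\sigma_ay .$$
If $Z$ is a standard Gaussian in $\mathbb R^{n+1}$, then $A_x(Z)$ has CDF $F_k(\cdot\mid x)$.

Let $v=\big((s'-s)/\sigma,\,-d/\sigma_a\big)$, so that $\|v\|\le\rho$. Both $A_s((z,y)+v)$ and $A_{s'}(z,y)$ use the teacher $i=f(s'+\sigma z)$, and
$$A_s\big((z,y)+v\big)=a_{i,k}(s)-d+\sigma_ay\le a_{i,k}(s')+\sigma_ay=A_{s'}(z,y).$$
Lem. 1(b) with $h=\mathbf 1[A_s\le t]$ now gives, for every $t$,
$$F_k(t\mid s')\le\mathbb P[A_s(Z+v)\le t]\le F_k(t\mid s)+\tau(\rho).$$
We used only $\|s'-s\|\le\epsilon$ and $|a_{i,k}(s')-a_{i,k}(s)|\le d$, so the same holds with $s$ and $s'$ exchanged.

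At $t=a_{{\rm stu},k,p}(s')$ we have $F_k(t\mid s')=p$, and thus $p-\Delta\le F_k(t\mid s)\le p+\Delta$. Inverting $F_k(\cdot\mid s)$ gives the claimed interval. The choice $\Delta=\Delta_k$ is allowed because
$$\tau(\rho)\le\tau(\epsilon/\sigma+d/\sigma_a)\le\tau(\epsilon/\sigma)+\tau(d/\sigma_a)\le\Delta_k .\qquad∎$$

## D Proof for Cumulative Reward Certification

*Proof of Thm. 3 (the standard argument, as in [1, 14]).* Both $\pi_S(s)$ and $\pi_S(s')$ lie in $C(s,\epsilon)$. The pairs $(s,\pi_S(s))$ and $(s',\pi_S(s'))$ are therefore at distance $D\le\epsilon+\Delta_A(s,\epsilon)$. Each coordinate $V_\ell$ of $\mathbf V^{\pi_S}$ takes values in $[-V^{\rm vec}_{\max},V^{\rm vec}_{\max}]$. Conditioning on the first transition gives
$$V_\ell(x)=r_\ell(x,\pi_S(x))+\gamma\int V_\ell\;dP(\cdot\mid x,\pi_S(x)).$$
Between $x=s$ and $x=s'$, the first term changes by at most $L_RD$. By Lem. 1(a), the second changes by at most $2\gamma V^{\rm vec}_{\max}L_PD$. Adding these bounds proves the theorem. ∎
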